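# The exact rate of dynamical localization for random CMV matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal exponent in dynamical localization in expectation (EDL) for random CMV matrices, on the whole unit circle and on every arc with $-1$ in its interior. The Verblunsky coefficients are i.i.d. with an arbitrary non-trivial law of compact support in the open disk, possibly singular. The exponent is $-\log\kappa$, where $\kappa$ is the spectral radius of a random walk by hyperbolic half-turns.

## 1. Introduction

This paper determines how large the exponent in EDL (Definition 1) can be for random CMV matrices. The law $\mu$ of the i.i.d. Verblunsky coefficients has compact support in the open unit disk $\mathbb D$ and is not a point mass. Nothing else is assumed. We prove a lower bound on the averaged evolution, on the whole circle and on arcs with $-1$ in their interior, and an upper bound with the same exponential rate.

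CMV matrices [4] are the unitary counterparts of Jacobi matrices. They represent orthogonal polynomials on the unit circle (OPUC), for which our reference is [18]. For rotation invariant laws, Simon [19] derived EDL from fractional moment bounds. For arbitrary laws of compact support, Bucaj et al. [3] studied Anderson localization and almost sure dynamical localization, and Zhu [20] proved EDL, building on [13, 8]. These results hold on compact arcs that avoid a set $\mathcal D$ of at most three points. The exponent in [20] comes from large deviation estimates and is not explicit, and no lower bound on the evolution is given there.

Jitomirskaya and Krüger [11] asked whether the decay rate in expectation exists as a limit, and whether in one dimension it can equal the minimal Lyapunov exponent. With Liu [12] they proved both for the supercritical almost Mathieu operator with Diophantine frequency, and asked about the Anderson model. For white noise potentials, physicists have long known that averaged eigenfunction correlations decay more slowly than typical ones [9]. Dumaz and Labbé [5] recently computed the density-density correlator of a white noise Dirac operator. We know of no earlier determination of a positive rate for an i.i.d. model with a singular law.

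The answer for CMV matrices is geometric. For $\alpha\in\mathbb D$, let $J_\alpha$ send each point of the circle to the other end of its chord through $\alpha$. This is a half-turn of the hyperbolic plane. The optimal exponent is $-\log\kappa$, where $\kappa$ is the spectral radius of the random walk with steps $J_\alpha$, $\alpha\sim\mu$. For example, let $\mu$ be uniform on the three cube roots of $r^3$. The exponent is then exactly $\frac12\log\frac98$ for every $r\in[\frac12,1)$, although the Lyapunov exponent tends to infinity uniformly on the circle as $r\to1$.

The idea of treating singular laws through the norm of an averaged unitary representation of $SL(2,\mathbb R)$ is due to Shubin, Vakilian and Wolff [17]; see also [2]. The link between such norms and return probabilities is classical [14, 10, 1], and our Lemma 3.3 is an instance of it. What is new here is that no exponential factor is lost between this norm and the dynamics. Two steps achieve this. The first is a deterministic inequality that splits the evolution into a left and a right half (Lemma 3.2). The second is an $L^2$ estimate for the expectation of each half (Theorem 4), in which the spectral parameter supplies the averaging that a singular law cannot. We use no Wegner estimate and no large deviation theorem.

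Here is the plan.

- Section 2 describes the model and states the results.
- Section 3 formulates two key statements and deduces the lower and upper bounds from them.
- Section 4 treats return probabilities and distortion estimates.
- Section 5 proves Theorem 4.
- Appendix A computes the Green's function, and Appendix B evaluates $\kappa$.

## 2. Model and main results

### 2.1. OPUC

Let $m$ be normalized Lebesgue measure on $\partial\mathbb D$. We write $\|\cdot\|_2$ for the norm of $L^2(m)$, and also for that of $L^2([0,2\pi],d\theta/2\pi)$. Given $\alpha_j\in\mathbb D$, put $\rho_j=(1-|\alpha_j|^2)^{1/2}$. The orthonormal polynomials and their reversals satisfy $\varphi_0=\varphi_0^*=1$ and

$$
\begin{pmatrix}\varphi_{j+1}\\ \varphi_{j+1}^*\end{pmatrix}=S_z(\alpha_j)\begin{pmatrix}\varphi_{j}\\ \varphi_{j}^*\end{pmatrix},\qquad
S_z(\alpha_j)=\frac1{\rho_j}\begin{pmatrix}z&-\bar\alpha_j\\-\alpha_jz&1\end{pmatrix}.
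$$

Let $T_{[a,b]}(z)=S_z(\alpha_b)\cdots S_z(\alpha_a)$. The polynomial $\varphi_j^*$ has no zeros in $\overline{\mathbb D}$, and $|\varphi_j|=|\varphi_j^*|$ on $\partial\mathbb D$. By the Bernstein–Szegő theorem [18, Theorem 1.7.8], the polynomials $\varphi_0,\dots,\varphi_j$ are orthonormal for $|\varphi_j|^{-2}dm$. Hence

$$
\|\varphi_i/\varphi_j\|_2=1,\qquad 0\le i\le j. \tag{2.1}
$$

### 2.2. Random CMV matrices

The extended CMV matrix of $(\alpha_j)_{j\in\mathbb Z}$ is the five-diagonal unitary operator $\mathcal E=\mathcal L\mathcal M$ on $\ell^2(\mathbb Z)$, where

$$
\mathcal L=\bigoplus_{j\text{ even}}\Theta_j,\qquad \mathcal M=\bigoplus_{j\text{ odd}}\Theta_j,\qquad
\Theta_j=\begin{pmatrix}\bar\alpha_j&\rho_j\\ \rho_j&-\alpha_j\end{pmatrix}\ \text{ on }\ell^2(\{j,j+1\}).
$$

**Standing assumption.** The $\alpha_j$ are i.i.d. with law $\mu$, and $\operatorname{supp}\mu$ is a compact subset of $\mathbb D$ with at least two points.

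We write $\omega=(\alpha_j)$ and set

$$
R=\max_{\alpha\in\operatorname{supp}\mu}|\alpha|,\qquad \Gamma=\frac2{1-R}\ge2 .
$$

The letters $C,c$ denote positive constants that depend only on $\mu$ and may change from line to line. The Lyapunov exponent is $\gamma(z)=\lim_n\frac1n\mathbb E\log\|T_{[0,n-1]}(z)\|$.

### 2.3. Half-turns

For $\alpha\in\mathbb D$ let

$$
J_\alpha(\zeta)=\frac{\alpha-\zeta}{1-\bar\alpha\zeta}.
$$

This automorphism of $\mathbb D$ is an involution. For $|\zeta|=1$, the chord from $\zeta$ to $J_\alpha(\zeta)$ passes through $\alpha$. Every automorphism $g$ of $\mathbb D$ acts unitarily on $L^2(m)$ by $U_gF=|g'|^{1/2}F\circ g$. Define

$$
\Pi_\mu=\int U_{J_\alpha}\,d\mu(\alpha),\qquad \kappa=\|\Pi_\mu\|.
$$

The operator $\Pi_\mu$ is self-adjoint and preserves positivity. For $\alpha\in\operatorname{supp}\mu$ we have $\Gamma^{-1}\le|J_\alpha'|\le\Gamma$ on $\partial\mathbb D$, so $\Gamma^{-1/2}\le\kappa\le1$. Conjugating by $\zeta\mapsto\pm\bar\zeta$ shows that the laws of $\bar\alpha$ and $-\bar\alpha$ give the same $\kappa$.

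### 2.4. Main results

**Definition 1 (EDL).** The operator $\mathcal E$ has EDL on $\mathcal I\subset\partial\mathbb D$ with exponent $\eta>0$ if

$$
\sup_{p,q,t\in\mathbb Z}\ e^{\eta|p-q|}\;\mathbb E\,|\langle\delta_p,\mathcal E^t\chi_{\mathcal I}(\mathcal E)\delta_q\rangle|<\infty .
$$

*Remark 1.* The definition in [20] is written with $e^{-it\mathcal E}$, which is not a unitary group. We use the unitary evolution $\mathcal E^t$, as in [19].

**Theorem 1 (Lower bound).** *Let $\mathcal I$ be $\partial\mathbb D$ or an arc with $-1$ in its interior. For all $\beta\ge1$ and $\epsilon>0$ there is $n_0$ such that, whenever $n=|p-q|\ge n_0$,*

$$
\sup_{t\in\mathbb Z}\mathbb E\,|\langle\delta_p,\mathcal E^t\chi_{\mathcal I}(\mathcal E)\delta_q\rangle|^\beta\ \ge\ e^{-\epsilon n}\kappa^n .
$$

**Theorem 2 (Upper bound).** *For $n=|p-q|\ge2$,*

$$
\mathbb E\sup_{|F|\le1}|\langle\delta_p,F(\mathcal E)\delta_q\rangle|\ \le\ e^{C\sqrt{n\log n}}\,\kappa^n ,
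$$

*where the supremum is over Borel functions on $\partial\mathbb D$.*

These matrix elements have modulus at most one, so the two theorems give the following.

**Corollary 1 (Exact rate).** *For $\mathcal I$ and $\beta$ as in Theorem 1,*

$$
\lim_{|p-q|\to\infty}\frac{-1}{|p-q|}\log\sup_{t\in\mathbb Z}\mathbb E\,|\langle\delta_p,\mathcal E^t\chi_{\mathcal I}(\mathcal E)\delta_q\rangle|^\beta=-\log\kappa .
$$

*The same holds with the supremum inside the expectation. In particular, EDL holds on $\mathcal I$ with every exponent $\eta\in(0,-\log\kappa)$ and with no $\eta>-\log\kappa$.*

The number $\kappa$ can be studied by classical methods for random walks on groups.

**Theorem 3 (The value of $\kappa$).**

1. *$\kappa=1$ if and only if $\operatorname{supp}\mu$ lies on a straight line.*
2. *If $\operatorname{supp}\mu$ has $N$ points, then $\kappa\ge2\sqrt{N-1}/N$. Equality holds if the points are nonzero, have equal weights, and their arcs $\{\zeta\in\partial\mathbb D:\operatorname{Re}(\bar\alpha\zeta)>|\alpha|^2\}$ are pairwise disjoint.*
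3. *If $\mu$ is rotation invariant, then $\kappa=\iint(1-|\alpha|^2)^{1/2}\,|1-\bar\alpha\zeta|^{-1}\,dm(\zeta)\,d\mu(\alpha)$.*

**Corollary 2.** *Let $N\ge3$ and $\cos(\pi/N)\le r<1$, and let $\mu$ be uniform on the $N$ points $re^{2\pi ij/N}$. The rate in Corollary 1 is $\log\frac N{2\sqrt{N-1}}$ for every such $r$, whereas $\inf_{|z|=1}\gamma(z)\to\infty$ as $r\to1$.*

So the exponent in [20] cannot be improved to any fixed positive multiple of the minimal Lyapunov exponent.

*Remark 2.* For a law carried by a line, and so for every two-point law, Theorems 1 and 3 show that $-1$ cannot be removed from $\mathcal D$. A related phenomenon is the logarithmic transport in the random hopping model [16].

*Remark 3.* On arcs that do not have $-1$ in their interior, Theorem 2 still applies, but we do not claim that it is sharp. When $\kappa=1$ it gives no information, while [20] gives EDL away from $\mathcal D$.

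## 3. Two key statements imply the lower and upper bounds

### 3.1. Boundary conditions

Replace $\alpha_{-1}$ by $-1$ and $\alpha_L$ by $1$. Then $\ell^2([0,L])$ is invariant under $\mathcal L$ and $\mathcal M$. We denote the unitary restriction of $\mathcal L\mathcal M$ by $\mathcal C$.

Our estimates for $\mathcal C$ will be uniform in $L$ and in the position of $p,q$ inside the box. After an even translation they apply to the boxes $[-2L,2L]$. If $F$ is a trigonometric polynomial, then $\langle\delta_p,F(\mathcal E)\delta_q\rangle$ equals the corresponding entry for $[-2L,2L]$ once $L$ is large.

### 3.2. Schur functions and the Green's function

Let $b_j=\varphi_j/\varphi_j^*$, and define $f_j$ downward from $f_L=1$, so that

$$
b_{j+1}=\frac{zb_j-\bar\alpha_j}{1-\alpha_jzb_j},\qquad f_j=\frac{zf_{j+1}+\alpha_j}{1+\bar\alpha_jzf_{j+1}}. \tag{3.1}
$$

These are finite Blaschke products. The function $b_j$ depends on $\alpha_0,\dots,\alpha_{j-1}$, and $f_j$ depends on $\alpha_j,\dots,\alpha_{L-1}$. Put

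$$
B_j=zb_jf_j,\qquad d_j^-=\frac{\rho_j}{1-\alpha_jzb_j}=\frac{\varphi_j^*}{\varphi_{j+1}^*},\qquad d_j^+=\frac{\rho_j}{1+\bar\alpha_jzf_{j+1}} .
$$

The functions $d_j^\pm$ are analytic and nonzero on $\overline{\mathbb D}$. Substituting (3.1) gives

$$
(1-B_j)\,d_j^-=(1-B_{j+1})\,d_j^+,\qquad d_j^-d_j^+=\frac{1-\bar\alpha_jf_j}{1-\alpha_jzb_j}. \tag{3.2}
$$

**Lemma 3.1.** *Let $z\in\mathbb D$. For $0\le j\le L$,*

$$
\langle\delta_j,(1-z\mathcal C^*)^{-1}\delta_j\rangle=\frac1{1-B_j(z)}. \tag{3.3}
$$

*For $0\le p<q\le L$,*

$$
|\langle\delta_p,(1-z\mathcal C^*)^{-1}\delta_q\rangle|\ge\frac12\,|z|^{q-p+1}\,|b_p(z)f_q(z)|\,\Big|\frac{\varphi_p^*(z)}{\varphi_q^*(z)}\Big|. \tag{3.4}
$$

Identity (3.3) is Khrushchev's formula [15]. Both parts are checked in Appendix A.

For $p\le k\le q$ define

$$
D_k^-=\prod_{j=p}^{k-1}d_j^-,\qquad D_k^+=\prod_{j=k}^{q-1}d_j^+ .
$$

**Lemma 3.2 (Splitting).** *For every choice of coefficients in $\operatorname{supp}\mu$, and $n=q-p\ge1$,*

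$$
\sup_{|F|\le1}|\langle\delta_p,F(\mathcal C)\delta_q\rangle|\le Cn\sum_{k=p}^q\int|D_k^-D_k^+|\,dm .
$$

*Proof.* For a half-open dyadic arc $I$ with midpoint $\zeta_I$, put $z_I=(1-m(I))\zeta_I$. For the full circle this gives $z_I=0$. We use three standard facts.

(a) Let $\sigma_j$ be the spectral measure of $\delta_j$. By (3.3), its Poisson integral is at most $2/|1-B_j|$. The Poisson kernel at $z_I$ is at least $c/m(I)$ on $I$. Hence $\sigma_j(I)\le Cm(I)/|1-B_j(z_I)|$.

(b) If $\hat I$ is the dyadic parent of $I$, the hyperbolic distance from $z_I$ to $z_{\hat I}$ is bounded by an absolute constant. Since $\operatorname{Re}(1-B_j)>0$ in $\mathbb D$, the Schwarz–Pick lemma gives $|1-B_j(z_I)|\ge c\,|1-B_j(z_{\hat I})|$.

(c) For disjoint dyadic arcs and $\Phi\in H^1$, we have $\sum_Im(I)|\Phi(z_I)|\le C\int|\Phi|\,dm$. Indeed, $|\Phi(z_I)|$ is at most the nontangential maximal function of $\Phi$, for a fixed aperture, at every point of $I$. That function has $L^1$ norm at most $C\|\Phi\|_{H^1}$ [7, Chapter II, §3].

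Call $I$ *resonant* if

$$
|1-B_j(z_I)|\le\frac1{\Gamma n}\qquad\text{for all }p\le j\le q .
$$

The full circle is not resonant, because $B_j(0)=0$. If $\zeta$ is an atom of $\sigma_p$, then $B_p(\zeta)=1$ by (3.3), and so $B_j(\zeta)=1$ for all $j$ by (3.2). Thus every sufficiently small dyadic arc containing $\zeta$ is resonant. The maximal resonant arcs are therefore disjoint and cover the finite set $\operatorname{supp}\sigma_p$. By the Cauchy–Schwarz inequality,

$$
|\langle\delta_p,F(\mathcal C)\delta_q\rangle|\le\sum_{I\text{ maximal}}\sqrt{\sigma_p(I)\sigma_q(I)} . \tag{3.5}
$$

By (3.2), the function $G=D_k^-D_k^+/(1-B_k)$ does not depend on $k\in[p,q]$. Multiplying its expressions for $k=p$ and $k=q$, we get

$$
G^2=\frac{\prod_{j=p}^{q-1}d_j^-d_j^+}{(1-B_p)(1-B_q)} . \tag{3.6}
$$

Fix a maximal resonant arc $I$ and evaluate at $z_I$. For $|x|,|y|\le1$ one has $|x-\bar y|\le|1-xy|$. So $|f_j-\overline{zb_j}|\le|1-B_j|$, and (3.2) gives

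$$
|d_j^-d_j^+|\ge1-\frac{|1-B_j|}{1-R}\ge1-\frac1{2n}.
$$

The numerator in (3.6) thus has modulus at least $1/2$. With (a), this yields

$$
\sqrt{\sigma_p(I)\sigma_q(I)}\le Cm(I)\,|G(z_I)| .
$$

The parent of $I$ is not resonant. By (b), there is $k=k(I)\in[p,q]$ with $|1-B_k(z_I)|\ge c/n$. Hence $|G(z_I)|\le Cn\,|D_k^-D_k^+(z_I)|$. Insert this in (3.5), group the arcs by the value of $k(I)$, and apply (c) to each group. ∎

### 3.3. Key statements

The upper bound rests on the following theorem, which is proved in Section 5.

**Theorem 4.** *For all $n\ge2$, $0\le k\le n$ and $N\ge0$,*

$$
\Big\|\,\mathbb E\Big|\frac{\varphi_N}{\varphi_{N+k}}\Big|\,\Big\|_2\le e^{C\sqrt{n\log n}}\,\kappa^k .
$$

By (2.1), each sample has norm one. The decay expresses that independent samples are concentrated on different parts of the circle.

The lower bound rests on the following lemma, which is proved in Section 4. Let $g_n=J_{\alpha_{n-1}}\circ\cdots\circ J_{\alpha_0}$.

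**Lemma 3.3.** *There is an absolute constant $r_0<1$ such that*

$$
\kappa=\lim_{n\to\infty}\langle1,\Pi_\mu^n1\rangle^{1/n}=\lim_{n\to\infty}\mathbb P\big(|g_{2n}(0)|\le r_0\big)^{1/2n}.
$$

### 3.4. Proof of the lower and upper bounds

*Proof of Theorem 1.* Taking adjoints exchanges $p$ with $q$ and $t$ with $-t$, so we may assume $p<q$. Choose $c_1>0$ such that $|1-\zeta|\le2e^{-2c_1}$ on $\partial\mathbb D\setminus\mathcal I$. We may assume $2\epsilon<c_1$.

*Step 1: a block with bounded transfer matrix.* The matrix $S_{-1}(\alpha)$ lies in $U(1,1)$ and represents the Möbius map $J_{-\bar\alpha}$. If $T\in U(1,1)$ represents $g$, then $\|T\|^2=(1+|g(0)|)/(1-|g(0)|)$. Apply Lemma 3.3 to the law of $-\bar\alpha$. It gives an absolute constant $C_0$ and an even $\ell$ with

$$
\mathbb P\big(\|T_{[0,\ell-1]}(-1)\|\le C_0\big)\ge(e^{-\epsilon}\kappa)^\ell,\qquad 2C_0\le e^{\epsilon\ell}.
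$$

By compactness of the support, we can choose $r\in[e^{-\epsilon},1)$ so close to $1$ that $\|T_{[0,\ell-1]}(-r)\|\le2C_0$ on this event.

*Step 2: the Green's function at $z=-r$.* Work in a box with $0<p<q<L$. Divide $[p,q-1]$ into $\lfloor n/\ell\rfloor$ blocks of length $\ell$ and a remainder. By independence, with probability at least $(e^{-\epsilon}\kappa)^n$ we have $\|T_{[p,q-1]}(-r)\|\le C_\epsilon e^{\epsilon n}$. The ratio $\varphi_q^*/\varphi_p^*$ is the second entry of $T_{[p,q-1]}\binom{b_p}{1}$. So on this event

$$
|\varphi_p^*(-r)/\varphi_q^*(-r)|\ge c_\epsilon e^{-\epsilon n}.
$$

Since $\mu$ is not a point mass, there is $c>0$ with $\mu\{\alpha:|\alpha-w|\ge c\}\ge c$ for all $w\in\mathbb C$. By (3.1),

$$
|b_p|\ge\tfrac12|\bar\alpha_{p-1}-zb_{p-1}|,\qquad |f_q|\ge\tfrac12|\alpha_q+zf_{q+1}|.
$$

Hence each of the events $|b_p(-r)|\ge c/2$ and $|f_q(-r)|\ge c/2$ has probability at least $c$. These two events and the event for $T_{[p,q-1]}$ involve disjoint sets of coefficients, so they are independent.

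Now apply (3.4) and let the box increase to $\mathbb Z$. The Green's functions converge for every $\omega$, since their Neumann series converge termwise. We obtain

$$
\mathbb P\Big(|\langle\delta_p,(1+r\mathcal E^*)^{-1}\delta_q\rangle|\ge c_\epsilon e^{-2\epsilon n}\Big)\ge c\,(e^{-\epsilon}\kappa)^n. \tag{3.7}
$$

*Step 3: restriction to $\mathcal I$.* Let $d=\lfloor n/2\rfloor$ and

$$
F(\zeta)=\Big(\frac{1-\bar\zeta}{1+1/r}\Big)^d\frac1{1+r\bar\zeta}.
$$

The difference $F(\zeta)-(1+r\bar\zeta)^{-1}$ is a polynomial in $\bar\zeta$ of degree $d-1$. Since $\mathcal E$ is five-diagonal and $2(d-1)<n$, we have

$$
\langle\delta_p,F(\mathcal E)\delta_q\rangle=\langle\delta_p,(1+r\mathcal E^*)^{-1}\delta_q\rangle .
$$

Outside $\mathcal I$ we have $|F|\le e^{-2c_1d}/(1-r)=o(e^{-2\epsilon n})$. So for large $n$, on the event in (3.7),

$$
|\langle\delta_p,F(\mathcal E)\chi_{\mathcal I}(\mathcal E)\delta_q\rangle|\ge\tfrac12c_\epsilon e^{-2\epsilon n}.
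$$

The moduli of the Fourier coefficients of $F$ sum to at most $1/(1-r)$. Minkowski's inequality therefore gives

$$
\sup_t\mathbb E|\langle\delta_p,\mathcal E^t\chi_{\mathcal I}(\mathcal E)\delta_q\rangle|^\beta
\ge(1-r)^\beta\,\mathbb E|\langle\delta_p,F(\mathcal E)\chi_{\mathcal I}(\mathcal E)\delta_q\rangle|^\beta
\ge c_{\epsilon,\beta}\,e^{-(2\beta+1)\epsilon n}\kappa^n .
$$

As $\epsilon$ is arbitrarily small, the theorem follows. ∎

*Proof of Theorem 2.* Let $p<q$. We have $D_k^-=\varphi_p^*/\varphi_k^*$. Let $\check\varphi_j$ be the polynomials with coefficients $\check\alpha_j=-\bar\alpha_{L-1-j}$. By (3.1), $f_{L-j}=\check\varphi_j/\check\varphi_j^*$, and so $D_k^+=\check\varphi_{L-q}^*/\check\varphi_{L-k}^*$. The $\check\alpha_j$ are i.i.d. and give the same $\kappa$. Moreover, $D_k^-$ and $D_k^+$ are independent. By Lemma 3.2, the Cauchy–Schwarz inequality and Theorem 4,

$$
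\mathbb E\sup_{|F|\le1}|\langle\delta_p,F(\mathcal C)\delta_q\rangle|
\le Cn\sum_{k=p}^q\big\|\mathbb E|D_k^-|\big\|_2\,\big\|\mathbb E|D_k^+|\big\|_2
\le e^{C\sqrt{n\log n}}\kappa^n .
$$

For $\mathcal E$, the supremum over $F$ is the total variation of a complex measure. It is therefore unchanged if $F$ ranges over trigonometric polynomials. By Subsection 3.1, it is at most the lower limit of the corresponding suprema for the boxes $[-2L,2L]$. Fatou's lemma completes the proof. ∎

## 4. Return probabilities and distortion estimates

### 4.1. Return probabilities

*Proof of Lemma 3.3.* Write $\Pi=\Pi_\mu$. By the spectral theorem, $\|\Pi^n1\|_2^{1/n}$ increases to some $\kappa_0\le\kappa$. For bounded $F$, positivity gives $\|\Pi^nF\|_2\le\|F\|_\infty\kappa_0^n$. So the spectral measure of $F$ is carried by $[-\kappa_0,\kappa_0]$. Bounded functions are dense, hence $\kappa_0=\kappa$. This proves the first limit along even $n$. Odd $n$ follow because $\Gamma^{-1/2}\le\Pi1\le\Gamma^{1/2}$.

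Let $w_n=g_n^{-1}(0)$, so that $|w_n|=|g_n(0)|$. Then

$$
\langle1,\Pi^n1\rangle=\mathbb E\int\frac{(1-|w_n|^2)^{1/2}}{|1-\bar w_n\zeta|}\,dm(\zeta).
$$

The integral is at least $(1-|w_n|^2)^{1/2}$. Hence $\mathbb P(|g_n(0)|\le r_0)\le C\kappa^n$.

For the converse, the integral is at most $C(1-|w_n|)^{1/2}\log\frac2{1-|w_n|}$. Also $1-|w_n|\ge\Gamma^{-n}$, because $|g_n'|\le\Gamma^n$ on the circle. Partition $\mathbb D$ into the cells

$$
W_I=\{\rho\zeta:\ \zeta\in I,\ m(I)/2<1-\rho\le m(I)\},\qquad I\text{ dyadic}.
$$

Their hyperbolic diameters are bounded by an absolute constant. By the Cauchy–Schwarz inequality,

$$
\langle1,\Pi^n1\rangle\le Cn\sum_{m(I)\ge\Gamma^{-n}}m(I)^{1/2}\,\mathbb P(w_n\in W_I)\le Cn^{3/2}\Big(\sum_I\mathbb P(w_n\in W_I)^2\Big)^{1/2}.
$$

Let $\tilde g_n$ be an independent copy of $g_n$. The last sum is the probability that $g_n^{-1}(0)$ and $\tilde g_n^{-1}(0)$ lie in the same cell. In that case $|\tilde g_n\circ g_n^{-1}(0)|\le r_0$ for an absolute $r_0<1$. Each $J_\alpha$ is an involution, so $\tilde g_n\circ g_n^{-1}$ has the law of $g_{2n}$. Thus

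$$
\mathbb P(|g_{2n}(0)|\le r_0)\ge cn^{-3}\langle1,\Pi^n1\rangle^2,
$$

and the second limit follows. ∎

### 4.2. Prüfer phases

Let $\Psi_j(x)=x-2\arg(1-\alpha_je^{ix})$, with the principal argument. Then

$$
\Psi_j'(x)=\frac{\rho_j^2}{|1-\alpha_je^{ix}|^2}\in[\Gamma^{-1},\Gamma],\qquad|(\log\Psi_j')'|\le\Gamma . \tag{4.1}
$$

Given $\theta,x\in\mathbb R$ and a starting site $i$, put

$$
x_i=x,\qquad x_{j+1}=\theta+\Psi_j(x_j). \tag{4.2}
$$

Equivalently, $e^{ix_{j+1}}=-e^{i\theta}J_{\bar\alpha_j}(e^{ix_j})$. By (3.1), this is the recursion obeyed by the argument of $zb_j$ at $z=e^{i\theta}$. Define

$$
h_{i,j}(\theta,x)=\prod_{u=i}^{j-1}\Psi_u'(x_u)^{1/2},\qquad
\Xi_{i,j}(\theta)=\int_0^{2\pi}h_{i,j}(\theta,x)\frac{dx}{2\pi},\qquad
H_k(\theta,x)=\mathbb E\,h_{0,k}(\theta,x).
$$

Note that $h_{i,j}^2=\partial x_j/\partial x$, and that $h_{i,j}$ and $\Xi_{i,j}$ depend only on $\alpha_i,\dots,\alpha_{j-1}$.

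**Lemma 4.1.** *For every $\theta$,*

$$
\|H_k(\theta,\cdot)\|_2\le\kappa^k,\qquad\mathbb E\,\Xi_{i,j}(\theta)\le\kappa^{j-i}.
$$

*Moreover, $H_k\le\Gamma^{k/2}$, and $\log H_k$ is $\Gamma^{k+1}$-Lipschitz in each variable.*

*Proof.* Regard $H_k(\theta,\cdot)$ as a function of $\zeta=e^{ix}$. Let $V_\theta F(\zeta)=F(-e^{i\theta}\zeta)$, and let $\bar\mu$ be the law of $\bar\alpha$. Conditioning on $\alpha_0$ gives $H_{k+1}=\Pi_{\bar\mu}V_\theta H_k$. Since $V_\theta$ is unitary, the first bound follows, and it implies the second.

For the orbit starting at site $0$, both $\partial_xx_u$ and $\partial_\theta x_u$ lie in $[0,\Gamma^u]$. The remaining claims now follow from (4.1), first for $h_{0,k}$ and then for its expectation. ∎

### 4.3. Distortion in the phase

**Lemma 4.2.** *Let $1\le j-i\le n$ and $K\ge1$. If $h_{i,u}(\theta,x)^2\le K$ for all $i\le u<j$, then*

$$
h_{i,j}(\theta,x)\le CnK\,\Xi_{i,j}(\theta).
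$$

*Proof.* We show by induction on $u\le j$ that, for all $y$ with $|y-x|\le(4\Gamma nK)^{-1}$,

$$
\big|\log h_{i,u}(\theta,y)^2-\log h_{i,u}(\theta,x)^2\big|\le\frac{u-i}{2n}.
$$

Suppose this holds for some $u<j$. Then $h_{i,u}^2\le2K$ on the whole interval. So the orbits of $x$ and $y$ differ by at most $(2\Gamma n)^{-1}$ at site $u$, and (4.1) gives the claim for $u+1$.

It follows that $h_{i,j}(\theta,y)\ge\frac12h_{i,j}(\theta,x)$ on an interval of length $(2\Gamma nK)^{-1}$. Integrate in $y$. ∎

### 4.4. Distortion along curves

For $\lambda\ge1$, a *$\lambda$-curve* is a non-random Lipschitz function $x_0:[0,2\pi]\to\mathbb R$ with $\lambda\le x_0'\le2\lambda$ a.e. Given such a curve, let $x_j(\theta)$ be the orbit (4.2) of $x_0(\theta)$, and put $h_j(\theta)=h_{0,j}(\theta,x_0(\theta))$. Define the *slopes* $s_j(\theta)$ by

$$
s_0=\lambda,\qquad s_{j+1}=1+\Psi_j'(x_j)\,s_j .
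$$

Induction gives, for $i\le j$,

$$
s_j\le x_j'\le2s_j\ \text{ a.e.},\qquad\frac{h_j^2}{h_i^2}\le\frac{s_j}{s_i},\qquad1\le s_j\le\lambda(2\Gamma)^j . \tag{4.3}
$$

**Lemma 4.3.** *Let $j\le n$, and suppose that $s_u(\theta_0)\le K$ for all $u\le j$. If $|\theta-\theta_0|\le(8\Gamma nK)^{-1}$, then each of the quantities $s_u$ and $h_u^2/h_i^2$, for $0\le i\le u\le j$, changes by a factor of at most $2$ between $\theta_0$ and $\theta$.*

*Proof.* Each of these quantities is a sum, with constant positive coefficients, of products of at most $n$ factors $\Psi_v'(x_v)$ with $v<u$. So it suffices to show that $\log\Psi_u'(x_u)$ changes by at most $1/(2n)$ for each $u<j$.

Suppose this is known for all indices below $u$ and all $\theta$ in the stated range. Then $s_u\le2K$ and $x_u'\le4K$ in that range. Hence $|x_u(\theta)-x_u(\theta_0)|\le(2\Gamma n)^{-1}$, and (4.1) gives the claim for $u$. ∎

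## 5. Proof of Theorem 4

We first outline the argument. Lemma 4.1 bounds $H_k$ on the lines $\theta=\text{const}$, and we need a bound along curves $x=x_0(\theta)$. At a site where the slope sets a large record, a small change of $\theta$ moves the phase almost uniformly and hardly affects the next few steps of the recursion. So integration in $\theta$ can replace integration in $x$ there. Between records, Lemma 4.2 gives a bound that does not involve the phase. Each use of these two facts costs a power of $n$, and we use them only about $\sqrt{n/\log n}$ times.

In Subsections 5.1 and 5.2 we fix a $\lambda$-curve, an integer $n\ge2$, and $\ell=\lceil\sqrt{n\log n}\,\rceil$. No constant depends on $\lambda$ or on the curve.

### 5.1. Averaging at a record

For $i<j$ and $K>0$, let $\mathcal A_{i,j,K}$ be the set of pairs $(\omega,\theta)$ at which

$$
K\le s_j<2K,\qquad s_u\le s_j\ \ (0\le u\le j),\qquad s_u\le s_i\ \ (i\le u<j).
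$$

**Lemma 5.1.** *Let $0\le i<j<k\le n$, $k-j\le\ell$ and $K\ge\Gamma^\ell$. Then, for $\mathcal A=\mathcal A_{i,j,K}$,*

$$
\|\mathbb E(h_k1_{\mathcal A})\|_2\le Cn^2\kappa^{k-i}\,\|\mathbb Eh_i\|_2 .
$$

*Proof.* The set $\mathcal A$ depends only on $\theta$ and $\alpha_0,\dots,\alpha_{j-1}$. Hence $\mathbb E(h_k1_{\mathcal A})=\mathbb EY$, where

$$
Y(\theta)=1_{\mathcal A}\,h_j(\theta)\,H_{k-j}(\theta,x_j(\theta)).
$$

Divide $[0,2\pi]$ into intervals $I$ of length between $(32\Gamma nK)^{-1}$ and $(16\Gamma nK)^{-1}$. We claim that for every such $I$ and every $\omega$,

$$
\Big(\int_IY^2d\theta\Big)^{1/2}\le Cn^2\,|I|^{1/2}\,\kappa^{k-j}\,\inf_I\big(h_i\,\Xi_{i,j}\big). \tag{5.1}
$$

We may assume that $(\omega,\theta_0)\in\mathcal A$ for some $\theta_0\in I$. Lemma 4.3, with $2K$ in place of $K$, and (4.3) show that on $I$

$$
\tfrac12h_j(\theta_0)\le h_j\le2h_j(\theta_0),\qquad K/2\le x_j'\le8K .
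$$

In particular, $x_j$ maps $I$ injectively onto an interval of length less than $2\pi$. Since $K\ge\Gamma^\ell$, Lemma 4.1 gives $H_{k-j}(\theta,\cdot)\le2H_{k-j}(\theta_0,\cdot)$ for $\theta\in I$. Changing variables from $\theta$ to $x_j$, we obtain

$$
\int_IY^2d\theta\le\frac{C\,h_j(\theta_0)^2}{K}\int_0^{2\pi}H_{k-j}(\theta_0,x)^2dx\le Cn\,|I|\,\kappa^{2(k-j)}h_j(\theta_0)^2 .
$$

Next, for $i\le u<j$ we have $h_u^2/h_i^2\le s_u/s_i\le1$ at $\theta_0$. By Lemma 4.3, $h_u^2/h_i^2\le2$ on all of $I$. Lemma 4.2 then gives

$$
h_j(\theta_0)\le2h_j(\theta)\le Cn\,h_i(\theta)\,\Xi_{i,j}(\theta)\qquad\text{for every }\theta\in I.
$$

This proves (5.1).

The variables $h_i(\theta)$ and $\Xi_{i,j}(\theta)$ are independent. By Minkowski's inequality, (5.1) and Lemma 4.1,

$$
\Big(\int_I(\mathbb EY)^2\Big)^{1/2}\le Cn^2|I|^{1/2}\kappa^{k-j}\inf_I\mathbb E(h_i\Xi_{i,j})\le Cn^2\kappa^{k-i}\Big(\int_I(\mathbb Eh_i)^2\Big)^{1/2}.
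$$

Square and sum over $I$. ∎

### 5.2. The estimate along a curve

**Lemma 5.2.** *For every $\lambda$-curve and $0\le k\le n$, we have $\|\mathbb Eh_k\|_2\le e^{C\sqrt{n\log n}}\kappa^k$.*

*Proof.* Put $a_k=\kappa^{-k}\|\mathbb Eh_k\|_2$. For $k\le\ell$ we have $a_k\le\Gamma^\ell$, because $h_k\le\Gamma^{k/2}$ and $\kappa\ge\Gamma^{-1/2}$.

Let $k>\ell$ and fix $(\omega,\theta)$. Call $j$ a *record* if $s_u\le s_j$ for all $u\le j$. The site $0$ is a record. Let $i$ be the last record in $[0,k-\ell)$. Let $j$ be the first record in $[k-\ell,k)$, or $j=k$ if there is none. There is no record strictly between $i$ and $j$, so $s_u\le s_i$ for $i\le u<j$. There are three cases.

1. Suppose $j=k$. By (4.3), $h_u\le h_i$ for $i\le u<k$. Lemma 4.2 gives $h_k\le Cn\,h_i\,\Xi_{i,k}$.
2. Suppose $j<k$ and $s_j<\Gamma^\ell$. Then $h_u^2\le s_u\le\Gamma^\ell$ for $u\le j$, and so $h_u^2\le\Gamma^{2\ell}$ for $u\le k$. Lemma 4.2 gives $h_k\le Cn\,\Gamma^{2\ell}\,\Xi_{0,k}$.
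3. Suppose $j<k$ and $s_j\ge\Gamma^\ell$. Then $(\omega,\theta)\in\mathcal A_{i,j,K}$ for some $K=2^v\Gamma^\ell$ with $v\ge0$ an integer. Since $\lambda\le s_j\le\lambda(2\Gamma)^n$, this $K$ belongs to a non-random set of at most $Cn$ values.

We conclude that, pointwise,

$$
h_k\le Cn\sum_{i<k-\ell}h_i\,\Xi_{i,k}+Cn\,\Gamma^{2\ell}\,\Xi_{0,k}+\sum_{i<k-\ell\le j<k}\ \sum_Kh_k1_{\mathcal A_{i,j,K}} .
$$

Take expectations and then $L^2$ norms. Independence and Lemmas 4.1 and 5.1 give

$$
a_k\le Cn^5\max\Big\{\Gamma^{2\ell},\ \max_{i<k-\ell}a_i\Big\}.
$$

By induction, $a_k\le(Cn^5)^{\lfloor k/\ell\rfloor}\,\Gamma^{2\ell}$. For our choice of $\ell$, this is at most $e^{C\sqrt{n\log n}}$. ∎

### 5.3. The first $N$ coefficients

*Proof of Theorem 4.* If $\kappa=1$, the theorem follows from (2.1) and Minkowski's inequality. Assume $\kappa<1$.

Let $y_j(\theta)$ be the orbit (4.2) with $y_0(\theta)=\theta$. Then $e^{iy_j}=zb_j$ and $\Psi_j'(y_j)^{1/2}=|\varphi_j/\varphi_{j+1}|$ at $z=e^{i\theta}$. Conditioning on $\alpha_0,\dots,\alpha_{N-1}$ gives

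$$
\mathbb E\,|\varphi_N/\varphi_{N+k}|=\mathbb E\,H_k(\theta,y_N(\theta)).
$$

*Step 1: a bound that is linear in $N$.* The function $zb_N$ is a Blaschke product, and $y_N'$ is $1$ plus a sum of $N$ Poisson kernels. So $y_N'$ is a quotient of trigonometric polynomials of degree at most $N$. It is either constant or takes each value at most $2N$ times in $[0,2\pi)$. Also $1\le y_N'\le(2\Gamma)^N$.

If $y_N'$ is not constant, cut $[0,2\pi]$ at the points where it is a power of $2$. In either case we obtain at most $C(N+1)^2$ intervals, on each of which $y_N'$ stays in some range $[\lambda,2\lambda]$ with $\lambda\ge1$. On each interval, $y_N$ extends linearly to a $\lambda$-curve.

For fixed $\alpha_0,\dots,\alpha_{N-1}$, apply Lemma 5.2 to each of these curves and add the squared norms. Then average over $\alpha_0,\dots,\alpha_{N-1}$ using Minkowski's inequality. This gives

$$
\|\mathbb EH_k(\theta,y_N)\|_2\le C(N+1)\,e^{C\sqrt{n\log n}}\kappa^k . \tag{5.2}
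$$

*Step 2: large $N$.* Fix a positive integer $A$ with $\Gamma^2\kappa^{A/8}\le\kappa$, and put $N_0=An$. For $N\le N_0$, the bound (5.2) proves the theorem.

Let $N>N_0$. Let $\tilde y_j$ be the orbit that starts at site $N-N_0$ with $\tilde y_{N-N_0}=\theta$. Then $\tilde y_N$ has the law of $y_{N_0}$. Put

$$
\Delta=|e^{iy_N}-e^{i\tilde y_N}|,\qquad h=|\varphi_{N-N_0}/\varphi_N|,\qquad\tilde h=h_{N-N_0,N}(\theta,\theta).
$$

Every Möbius map $g$ satisfies $|g(\zeta)-g(\zeta')|=|g'(\zeta)g'(\zeta')|^{1/2}|\zeta-\zeta'|$. Hence $\Delta\le2\min(1,h\tilde h)$, and so $\Delta^2\le4(h\tilde h)^{1/2}$.

By (2.1), $\int h\,dm\le1$. Lemma 5.2, applied to the curve $x_0(\theta)=\theta$ with $N_0$ in place of both $n$ and $k$, gives $\mathbb E\int\tilde h\,dm\le C\kappa^{N_0/2}$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\int\Delta^2\,dm\le C\kappa^{N_0/4}.
$$

The function $H_k(\theta,\cdot)$ is $2\pi$-periodic, and it is $\Gamma^{2n+1}$-Lipschitz by Lemma 4.1. Therefore

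$$
\|\mathbb EH_k(\theta,y_N)-\mathbb EH_k(\theta,\tilde y_N)\|_2\le C\,\Gamma^{2n}\kappa^{An/8}\le C\kappa^n .
$$

Combining this with (5.2) for $N_0$ proves the theorem. ∎

## Appendix A. The Green's function

*Proof of Lemma 3.1.* Let $0\le q\le L$, $u=(1-z\mathcal C^*)^{-1}\delta_q$ and $v=\mathcal L^*u$. Then $u=\delta_q+z\mathcal M^*v$. For $0\le j<L$ this reads

$$
\begin{aligned}
&j\text{ even:}&&v_j=\alpha_ju_j+\rho_ju_{j+1},&&v_{j+1}=\rho_ju_j-\bar\alpha_ju_{j+1},\\
&j\text{ odd:}&&u_j=\delta_{jq}+z(\alpha_jv_j+\rho_jv_{j+1}),&&u_{j+1}=\delta_{j+1,q}+z(\rho_jv_j-\bar\alpha_jv_{j+1}).
\end{aligned}
$$

At the left end, $u_0=\delta_{0q}+zv_0$. At the right end, $v_L=u_L$ for even $L$, and $u_L=\delta_{Lq}+zv_L$ for odd $L$.

For $j\le q$ we claim that

$$
u_j=\delta_{jq}+zb_jv_j\quad(j\text{ even}),\qquad v_j=b_ju_j\quad(j\text{ odd}). \tag{A.1}
$$

This holds for $j=0$. Suppose it holds for some $j<q$. The first equation of block $j$ gives

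$$
v_j=d_j^-u_{j+1}\quad(j\text{ even}),\qquad u_j=zd_j^-v_{j+1}\quad(j\text{ odd}). \tag{A.2}
$$

The second equation then gives (A.1) for $j+1$, because $\rho_jzb_jd_j^--\bar\alpha_j=b_{j+1}$.

The same elimination from the right end, using $\alpha_j+\rho_jzf_{j+1}d_j^+=f_j$, shows that for $j\ge q$

$$
v_j=f_ju_j\quad(j\text{ even}),\qquad u_j=\delta_{jq}+zf_jv_j\quad(j\text{ odd}). \tag{A.3}
$$

At $j=q$, (A.1) and (A.3) give $u_q=1+B_qu_q$ for either parity. This is (3.3).

Now put $w_j=v_j$ for even $j$ and $w_j=u_j$ for odd $j$. By (3.3) and (A.3), $|w_q|\ge|f_q|/2$. By (A.2), $|w_j|\ge|zd_j^-|\,|w_{j+1}|$ for $j<q$. By (A.1), $|u_p|\ge|zb_p|\,|w_p|$. Multiplying these inequalities gives (3.4). ∎

## Appendix B. The value of $\kappa$

*Proof of Theorem 3.* (1) We use Furstenberg's invariant measure argument [6]. Suppose $\kappa=1$. There are unit vectors $F_k\ge0$ with $\langle F_k,\Pi_\mu F_k\rangle\to1$, that is,

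$$
\int\|U_{J_\alpha}F_k-F_k\|_2^2\,d\mu(\alpha)\to0 .
$$

The image of $F_k^2\,dm$ under $J_\alpha$ is $(U_{J_\alpha}F_k)^2dm$. So a weak limit point $\nu$ of $F_k^2\,dm$ is $J_\alpha$-invariant for $\mu$-a.e. $\alpha$, and by continuity for every $\alpha\in\operatorname{supp}\mu$.

Take $\alpha\ne\alpha'$ in the support, and let $\zeta_\pm$ be the ends of the chord through them. The map $J_\alpha\circ J_{\alpha'}$ fixes both ends and is not the identity, so it is hyperbolic. Thus $\nu$ is carried by $\{\zeta_+,\zeta_-\}$, and it charges both points because $J_\alpha$ exchanges them. For any $\alpha''$ in the support, $J_{\alpha''}$ preserves this pair and has no fixed point on the circle. It therefore exchanges $\zeta_+$ and $\zeta_-$, so $\alpha''$ lies on the chord.

Conversely, suppose the support lies on a chord. Map $\mathbb D$ onto the upper half-plane so that the ends of the chord go to $0$ and $\infty$. Each $J_\alpha$ becomes $x\mapsto-c_\alpha/x$, with $\log c_\alpha$ bounded. The functions $|x|^{-1/2}1_{\{|\log|x||\le K\}}$, normalized in $L^2(\mathbb R)$, are asymptotically invariant as $K\to\infty$. Hence $\kappa=1$.

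(2) Regard $g_{2n}$ as a word in the free product of $N$ groups of order two. The probability in Lemma 3.3 is at least the probability that this word reduces to the empty word. By Kesten [14], the $2n$-th root of the latter tends to the norm of the transition operator on $\ell^2$ of the free product. This norm is a convex and symmetric function of the weights, so it is smallest for equal weights. The walk is then simple random walk on the $N$-regular tree, whose norm is $2\sqrt{N-1}/N$.

For the case of equality, let

$$
P_\alpha=\{w\in\mathbb D:|1-\bar\alpha w|^2<1-|\alpha|^2\}.
$$

This is the hyperbolic half-plane over the arc in the statement, so the $P_\alpha$ are pairwise disjoint. The map $J_\alpha$ sends $\mathbb D\setminus\overline{P_\alpha}$ onto $P_\alpha$. The set $O=\mathbb D\setminus\bigcup_\alpha\overline{P_\alpha}$ is an open neighborhood of $0$.

By induction on the length, every nonempty reduced word maps $O$ into $\bigcup_\alpha P_\alpha$. Hence distinct reduced words give disjoint images of $O$. By comparison of hyperbolic areas, only finitely many reduced words $g$ have $|g(0)|\le r_0$. The walk is at each of them at time $2n$ with probability at most $(2\sqrt{N-1}/N)^{2n}$. Lemma 3.3 gives equality.

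(3) Here $\Pi_\mu1$ is the constant function equal to the stated integral. Apply the first limit in Lemma 3.3. ∎

*Proof of Corollary 2.* The arcs in Theorem 3(2) have half-length $\arccos r\le\pi/N$, so they are disjoint. This gives the rate.

For $|\zeta|=1$ we have $\int\log|1-\alpha\zeta|\,d\mu(\alpha)=\frac1N\log|1-r^N\zeta^N|$. For $|z|=1$,

$$
\|T_{[0,n-1]}(z)\|\ge|\varphi_n^*(z)|=\prod_{j<n}\frac{|1-\alpha_jzb_j|}{\rho_j},
$$

and $b_j$ is independent of $\alpha_j$. Hence

$$
\gamma(z)\ge\tfrac1N\log(1-r^N)-\tfrac12\log(1-r^2).
$$

Since $N\ge3$, the right side tends to infinity as $r\to1$. ∎
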